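# WHEN LEARNING NOISE BREAKS STABILITY: THE EXACT GRADE OF ONLINE POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online learner can converge almost surely to a stable policy while its expected cost diverges. On unbounded state spaces, standard guarantees exclude this by imposing a drift certificate on every policy the learner might visit. We determine what happens without such a certificate. For projected stochastic approximation with bounded updates, we identify the *learning grade*: the supremum of the orders at which state moments stay bounded during learning. Under explicit regularity conditions, it equals the least large-deviation cost per unit of logarithmic state growth. It is the same for all step sizes $at^{-\gamma}$ with $a>0$ and $0<\gamma<1$, so more cautious learning does not raise it. With steps $o(1/t)$, moments grow at exactly the exponential rate of the worst policy in the class. We also give an *amortized certificate*, which yields convergence and bounded moments even when the class contains transient policies. In a switched linear system, a natural-gradient learner almost surely attains the best average cost in its class, and its limit policy has six moments, yet $\mathsf E|X_t|^{1/2}\to\infty$. A different update on the same class keeps all six moments.

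## 1 Introduction

In continuing control with unbounded states, the policy being learned determines how large the state becomes. Anonymous (2027) calls the resulting loss of stability *certificate collapse* and prevents it by design. Every policy their algorithm can produce satisfies a drift certificate of grade $m$, which gives $\sup_t\mathsf E L^m(X_t)<\infty$ for a Lyapunov function $L$. Convergence theory commonly assumes a uniform drift of this kind (Konda & Tsitsiklis, 2003; Li et al., 2026). These conditions are sufficient. They leave open when an uncertified learner actually loses its moments.

One might expect vanishing step sizes $\alpha_t$ to make certification unnecessary. Once the iterates have settled near a stable policy, a visit to an unstable one has probability about $e^{-c/\alpha_t}$. However, the learner needs order $1/\alpha_t$ steps to return, and meanwhile the state grows by a factor $e^{c'/\alpha_t}$. The step size cancels from the comparison. What matters is the noise in the update, measured against the instability of policies that may lie far from the limit.

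We turn this comparison into an exact threshold. An unstable policy has no invariant distribution over which to average, so we follow the parameter jointly with the rescaled height $\alpha_t\log L(X_t)$. Our contributions are as follows.

1. **Stability without certified iterates.** An amortized certificate lets progress in the parameter pay for growth of the state. It gives convergence and moment bounds with no mixing assumption (Theorem 1).
2. **The exact learning grade.** A variational formula separates bounded moments from exploding ones, and its value is the same for all regular step-size schedules (Theorem 2).
3. **When every policy must be certified.** For steps $o(1/t)$, the worst policy determines moment growth (Theorem 3). For arbitrary schedules, one open set of expanding policies rules out infinite grade (Theorem 4).

## 2 Preliminaries and Problem Formulation

### 2.1 General MDP with an Online Learner

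Let $\mathsf P$ be a transition kernel on standard Borel state and action spaces. Fix an unbounded measurable function $L\ge1$ of the state, and write $\ell=\log L$ and $\mathcal C_R=\{\ell\le R\}$. Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, with Euclidean projection $\Gamma$ and outward normal cone $\mathcal N(\theta)$. From a deterministic $(\theta_0,X_0)$, the learner runs

$$A_t\sim\pi_{\theta_t}(\cdot\mid X_t),\qquad X_{t+1}\sim\mathsf P(\cdot\mid X_t,A_t),\qquad \theta_{t+1}=\Gamma\big(\theta_t+\alpha_tH(\theta_t,Z_t)\big),\tag{1}$$

where $Z_t=(X_t,A_t,X_{t+1})$. The vector $\theta$ may contain both actor and critic coordinates. Let $\mathcal F_t$ be the history through $X_t$.

A *schedule* is a positive nonincreasing sequence with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. It is *regular* if $1/\alpha_{t+1}-1/\alpha_t\to0$. This includes $a(t+1)^{-\gamma}$ for $0<\gamma<1$.

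**Assumption 1 (Bounded updates and scores).** *There is $K\ge1$ such that $|H|\le K$, $H$ is $K$-Lipschitz in $\theta$, and $\pi_\theta(\cdot\mid x)\le e^{K|\theta-\theta'|}\pi_{\theta'}(\cdot\mid x)$. For every $q>0$,*
$$\sup_{x,a}\int e^{q|\ell(x')-\ell(x)|}\,\mathsf P(dx'\mid x,a)<\infty.$$

This allows clipped updates and Gibbs policies with bounded features. It imposes no stability.

### 2.2 Policy Grade and Learning Grade

Write $\mathsf P^\theta_x$ and $\mathsf E_x^\theta$ for the chain started at $x$ with the parameter frozen at $\theta$. For this chain, set
$$S_n=\sum_{k<n}H(\theta,Z_k),\qquad D_n=\ell(X_n)-\ell(X_0).$$

**Definition 1 (Grades).** The *policy grade* $\kappa(\theta)$ is the supremum of the $m>0$ for which
$$\limsup_{\ell(x)\to\infty}\mathsf E^\theta_xe^{mD_n}<1\quad\text{for some }n,\tag{2}$$
with $\sup\emptyset=0$. The *learning grade* of (1) is $\sup\{m\ge0:\sup_t\mathsf EL^m(X_t)<\infty\}$.

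Condition (2) is the block drift inequality $\mathsf E_x^\theta L^m(X_n)\le\rho L^m(x)+C$ with $\rho<1$. Certifying all policies guarantees learning grade at least $\inf_\theta\kappa(\theta)$. Convergence to $\theta^*$ suggests the value $\kappa(\theta^*)$. The true value can lie strictly between the two.

## 3 Certificate Design

We ask for drift of $W(\theta)/\alpha+\ell(x)$, where $W$ measures distance from a target parameter. The state may then grow, provided the updates make enough progress at the same time.

**Definition 2 (Amortized certificate).** Let $\theta^*\in\Theta$ and $m\ge0$. Let $W$ be continuously differentiable near $\Theta$, with $W(\theta^*)=0$, $W>0$ elsewhere on $\Theta$, and $\nabla W(\theta)\cdot\nu\ge0$ for all $\nu\in\mathcal N(\theta)$. We call $W$ an *amortized certificate of grade $m$* if, for every $\delta>0$, there are $n$, $R$ and $\eta>0$ such that $Y=\nabla W(\theta)\cdot S_n+D_n$ satisfies
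$$\frac1m\log\mathsf E_x^\theta e^{mY}\le-\eta\qquad\text{for all }(\theta,x)\notin\mathcal B:=\{|\theta-\theta^*|\le\delta\}\times\mathcal C_R.\tag{3}$$
For $m=0$, the left side means $\mathsf E^\theta_xY$.

Grade zero involves only mean increments. It takes the place of a Lyapunov function for the mean ODE, and it remains meaningful at transient policies, where that ODE is undefined.

**Theorem 1 (Convergence without certified iterates).** *Suppose Assumption 1 holds, the schedule is regular, and an amortized certificate of grade $m\ge0$ exists. For every $\delta>0$ there is $c>0$ such that, for large $t$,*
$$\Pr\big(|\theta_t-\theta^*|+\alpha_t\ell(X_t)\ge\delta\big)\le e^{-c/\alpha_t}.\tag{4}$$
*In particular, $\theta_t\to\theta^*$ almost surely if $\alpha_t\log t\to0$. Both $\kappa(\theta^*)$ and the learning grade are positive and at least $m$.*

## 4 Stability Guarantees and Their Converses

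**Assumptions.** The exact results use two further conditions, stated in Appendix A. Assumption 2 says that each frozen policy has a *tail exponent* and a *bulk exponent*:
$$\mathsf E_x^\theta e^{p\cdot S_n+qD_n}\approx e^{n\Lambda(\theta,p,q)}\ \text{ for large }\ell(x),\qquad \mathsf E_x^\theta[e^{p\cdot S_n};X_n\in\mathcal C_R]\approx e^{n\Lambda_0(\theta,p)}\ \text{ on }\mathcal C_R.$$
Assumption 3 says that noise can push the parameter in any direction and can move the state up or down. Proofs are in Appendices B and C.

### 4.1 The Exact Learning Grade

Define the conjugates
$$I(\theta,v,w)=\sup_{p,q}\{p\cdot v+qw-\Lambda(\theta,p,q)\},\qquad I_0(\theta,v)=\sup_p\{p\cdot v-\Lambda_0(\theta,p)\}.$$
They are the costs per step of observing mean update $v$, with growth rate $w$ in the tail or with the state in the bulk.

**Definition 3 (Paths and bursts).** A *path* of duration $T\ge0$ is an absolutely continuous map $(\theta,y):[0,T]\to\Theta\times[0,\infty)$, together with an integrable $v$ such that $\dot\theta\in v-\mathcal N(\theta)$ almost everywhere. It comes with a finite partition of $[0,T]$ into bulk and tail intervals, and $y=0$ on bulk intervals. Its cost is
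$$\mathcal J=\int_{\rm bulk}I_0(\theta,v)\,d\sigma+\int_{\rm tail}I(\theta,v,\dot y)\,d\sigma.$$
A *burst* is a path starting at $(\theta^*,0)$. Set
$$G(m)=\sup_{\rm bursts}\{m\,y(T)-\mathcal J\},\qquad m^*=\inf_{{\rm bursts}:\ y(T)>0}\frac{\mathcal J}{y(T)}.\tag{5}$$

Thus $G(m)=0$ for $0\le m\le m^*$ and $G(m)>0$ for $m>m^*$. Neither quantity involves the schedule.

**Theorem 2 (Exact learning grade).** *Suppose Assumptions 1–3 hold and an amortized certificate of grade zero exists. Then $0<m^*\le\kappa(\theta^*)$. For every regular schedule and every initial condition, the learning grade equals $m^*$. More precisely:*

1. *If $m<m^*$, then $\sup_t\mathsf EL^m(X_t)<\infty$.*
2. *If $m>m^*$, then $\liminf_t\alpha_t\log\mathsf EL^m(X_t)\ge G(m)>0$.*
3. *If $0<m<m'$ and $G(m')<\infty$, then $\alpha_t\log\mathsf EL^m(X_t)\to G(m)$.*

In the range where $0<G(m)$ and part 3 applies, halving the learning rate squares the $m$th moment, to logarithmic order.

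One kind of burst gives a simple test. The learner drifts to a bad policy and then sees data whose updates average to zero.

**Corollary 1 (Stalling test).** *Under the hypotheses of Theorem 2, if $m>0$ and $\inf_p\Lambda(\theta,p,m)>0$ for some $\theta\in\Theta$, then $G(m)=\infty$ and $m^*<m$.*

### 4.2 When Every Policy Must Be Certified

The next results make no convergence assumption.

**Theorem 3 (Slow learning inherits the worst policy).** *Suppose Assumptions 1–3 hold, and let $m>0$.*

1. *For every schedule, the learning grade is at least $\inf_\theta\kappa(\theta)$.*
2. *If $t\alpha_t\to0$, then $t^{-1}\log\mathsf EL^m(X_t)\to\max\{0,\max_\theta\Lambda(\theta,0,m)\}$.*
3. *If $\limsup_t t\alpha_t<\infty$, then $\liminf_t t^{-1}\log\mathsf EL^m(X_t)\ge\sup_\theta\inf_p\Lambda(\theta,p,m)$.*

Condition (2) is equivalent to $\Lambda(\theta,0,m)<0$. Hence, for schedules such as $1/(t\log t)$, certifying every policy is necessary and sufficient for a bounded $m$th moment, apart from the boundary case $\max_\theta\Lambda(\theta,0,m)=0$.

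Our last theorem drops Assumptions 1–3, so it also applies to deterministic feedback and unbounded policy features. It uses Assumption 4 of Appendix A, which asks for bounded noisy updates and one open set of expanding policies.

**Theorem 4 (No schedule gives infinite grade).** *Under Assumption 4, there is $\bar m<\infty$ such that the learning grade is at most $\bar m$ for every schedule and every initial condition.*

## 5 Examples

Proposition 1 in Appendix D verifies Assumption 2 for switched linear systems whose direction mixes, and for single queues. For a queue with $L(x)=e^x$, the grade is the critical order of exponential moments of the queue length.

### 5.1 Switched LTI Systems

We take two modes from the scalar system of Anonymous (2027):
$$X_{t+1}=f_{A_t}X_t+\xi_t,\qquad f_0=0.8,\quad f_1=1.35,\quad \xi_t\ \text{i.i.d. }N(0,\varsigma^2),\quad\varsigma>0.$$
The cost is $x^2$, and $L(x)=1+|x|$. The policy selects mode 1 with probability $\theta\in[0.1,0.9]$. The best policy in the class is $\theta^*=0.1$, and $6<\kappa(\theta^*)<7$. The policy $\theta=0.9$ has a positive Lyapunov exponent and grade zero.

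Every finite-cost policy in the class has relative value proportional to $x^2$. With this critic and no baseline, a normalized and clipped natural-gradient update is
$$H(\theta,x,a,x')=-(a-\theta)\,\chi(x,x'),\qquad\chi(x,x')=\min\{x'^2/(1+x^2),\,2\}.\tag{6}$$
We compare it with a sign update that ignores small states:
$$\widetilde H(x,a,x')=-\mathbb I_{\{|x|>z\}}\,(2a-1)\operatorname{sign}(|x'|-|x|).\tag{7}$$

**Proposition 2 (Same limit, different grades).** *Let $\alpha_t=\alpha_0(t+1)^{-\gamma}$ with $\alpha_0>0$ and $0<\gamma<1$.*

1. *Under (6), almost surely $\theta_t\to\theta^*$ and $T^{-1}\sum_{t<T}X_t^2$ converges to the average cost of $\theta^*$.*
2. *Under (6), $0<m^*<1/2$ and $\mathsf E|X_t|^{1/2}\to\infty$. The divergence also holds for $\gamma=1$.*
3. *Under (7) with $z$ large enough, $\theta_t\to\theta^*$ almost surely and $\sup_t\mathsf EX_t^6<\infty$.*

So the policy class and the limit policy together do not determine whether expected cost stays bounded.

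### 5.2 An Adaptive Linear Regulator

Consider $X_{t+1}=\theta_tX_t+\xi_t$ with Gaussian noise and closed-loop gain $\theta\in[-2,2]$. Let $H$ be the normalized gradient $-xx'/(1+x^2)$, clipped to $[-1,1]$. The target $\theta=0$ produces independent Gaussian states and has infinite grade. Nevertheless Assumption 4 holds (Appendix D.3). By Theorem 4, there is one finite order at which the state moments are unbounded for every schedule.

## 6 Related Work

In **unbounded-state RL**, the closest work is Anonymous (2027), from which we take the question and the idea of grading stability by moments. That paper proves sufficiency of certified iterates. Its necessity result concerns the coefficient needed for a common certificate within its policy family. Our converses concern the moments of the learning process itself.

**Markovian stochastic approximation** usually assumes drift uniformly over compact parameter sets (Konda & Tsitsiklis, 2003; Andrieu et al., 2005; Li et al., 2026). Andrieu et al. (2015) combine state and parameter Lyapunov functions, weighting the latter by the inverse step size, under parameter-dependent drift conditions. Definition 2 is an exponential version of their idea that permits the state drift to have the wrong sign. Ramaswamy & Bhatnagar (2019) allow non-ergodic noise and study boundedness and convergence of the parameter. Borkar et al. (2021) give a recursion, driven by an uncontrolled queue, that converges almost surely while the parameter's second moment diverges. Here the parameter is bounded, and the explosion occurs in the state it controls.

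**Large deviations for stochastic approximation** were developed by Dupuis (1988) and Dupuis & Kushner (1989), and extended by Hult et al. (2025). The last work proves a finite-horizon principle for the parameter with ergodic noise. We use the classical tools of parameter freezing and exponential tilting, the quasipotential viewpoint of Freidlin & Wentzell (2012), and separate boundary and interior rates as in Dupuis & Ellis (1997). Theorem 2 additionally handles transient noise, an exponentially large observable, and an unbounded horizon.

For a fixed random linear recursion, $\kappa(\theta)$ corresponds to the **tail index** of Kesten (1973). **Bursting** is a familiar phenomenon in adaptive control (Anderson, 1985). To our knowledge, the threshold (5) and its independence of the schedule are new.

## 7 Conclusion

The moments that survive learning are governed by the cheapest burst. Within regular schedules, the step size cannot change this threshold, while the update rule can change it greatly. For steps $o(1/t)$, the worst policy governs.

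The exact formula assumes bounded updates and scores, one timescale, and a tail that forgets its initial direction. It therefore does not cover general queueing networks, or the unbounded-feature algorithm of Anonymous (2027). We leave open the endpoint $m=m^*$, and for $\alpha_t\sim a/t$ we obtain only bounds.

## REPRODUCIBILITY STATEMENT

All results are analytical and use no simulations. Appendix A states the remaining assumptions, Appendices B and C prove the theorems, and Appendix D verifies the examples.

## A Technical Assumptions

### A.1 Conditions for Theorems 2 and 3

**Assumption 2 (Frozen exponents).** *There are finite functions $\Lambda,\Lambda_0$ and a level $R_0$ with $\mathcal C_{R_0}\neq\emptyset$ such that, for all $\theta,p,q$ and $R\ge R_0$,*
$$\lim_{n\to\infty}\limsup_{\ell(x)\to\infty}\Big|\frac1n\log\mathsf E_x^\theta e^{p\cdot S_n+qD_n}-\Lambda(\theta,p,q)\Big|=0,$$
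$$\lim_{n\to\infty}\sup_{x\in\mathcal C_R}\Big|\frac1n\log\mathsf E_x^\theta[e^{p\cdot S_n};X_n\in\mathcal C_R]-\Lambda_0(\theta,p)\Big|=0.$$

**Assumption 3 (Nondegenerate noise).** *After enlarging $K$ and $R_0$ if needed, there are $r,c_0>0$ and $k_0\in\mathbb N$ such that, for all $\theta$:*

*(a) $\Lambda_0(\theta,p)\ge r|p|-K$ for all $p$;*

*(b) $\mathsf P_x^\theta(D_{k_0}\ge1)\ge c_0$ for all $x$, and $\mathsf P_x^\theta(D_{k_0}\le-1)\ge c_0$ for $x\notin\mathcal C_{R_0}$.*

We record some immediate consequences. The normalized logarithms in Assumption 2 are convex in $(p,q)$ and, by Assumption 1, locally Lipschitz in $(p,q)$ uniformly in $n$ and $x$. They are $K$-Lipschitz in $p$ and $K(1+|p|)$-Lipschitz in $\theta$. Both limits therefore hold uniformly over $\Theta$ and compact sets of $(p,q)$, and the exponents inherit these properties.

Since $\Lambda(\theta,0,0)=0$ and $\Lambda_0(\theta,0)\le0$, the rates $I,I_0$ are nonnegative. They are jointly lower semicontinuous and infinite for $|v|>K$. Assumption 3(a) gives $I_0\le K$ for $|v|\le r$. Hence
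$$\text{a straight bulk path from $\theta^*$ to $\theta$ costs at most }(K/r)|\theta-\theta^*|.\tag{8}$$

Finally, (2) is equivalent to $\Lambda(\theta,0,m)<0$. The latter implies (2) by Assumption 2. Conversely, suppose $\mathsf E_x^\theta e^{mD_n}\le\rho<1$ outside $\mathcal C_R$. Trajectories avoiding $\mathcal C_R$ contribute at most $\rho^j$ to $\mathsf E_x^\theta e^{mD_{jn}}$. For fixed $j$, the remaining contribution vanishes as $\ell(x)\to\infty$, by Assumption 1. So $\Lambda(\theta,0,m)\le n^{-1}\log\rho$.

### A.2 Conditions for Theorem 4

**Assumption 4 (An accessible expanding region).** *We have $|H|\le K$. The following hold with sets and constants that do not depend on the schedule. Probability bounds refer to (1), for all large $t$ and every value of $\theta_t$.*

*(a) There are a set $\mathcal S$, an integer $b$ and constants $r_1>0$, $c_1\in(0,1)$ such that, for every unit vector $e$, on $\{X_t\in\mathcal S\}$,*
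$$\Pr\Big(e\cdot\sum_{k=t}^{t+b-1}H(\theta_k,Z_k)\ge r_1,\ X_{t+b}\in\mathcal S\,\Big|\,\mathcal F_t\Big)\ge c_1.$$

*(b) There are a nonempty relatively open $O\subset\Theta$, constants $\rho>1$ and $j>0$, and a function $U$ with $|U|\le CL^j$, such that $\mathsf E_x^\theta U(X_1)\ge\rho U(x)$ for all $x$ and all $\theta\in O$.*

*(c) From each $\mathcal C_R$, the state is in $\mathcal S$ after a fixed number of steps with probability bounded below. The same holds for passage from $\mathcal S$ to $\{U\ge1\}$.*

## B Proof of the Certificate Result

The letters $C,c$ denote positive constants that may change between lines. For a regular schedule, $t\alpha_t\to\infty$. Moreover, for fixed $T$, we have $\alpha_k/\alpha_t\to1$ uniformly over $|k-t|\le T/\alpha_t$.

### B.1 Freezing the Parameter

**Lemma 1 (Change of measure).** *Let $\vartheta_s,\dots,\vartheta_{t-1}\in\Theta$ be $\mathcal F_s$-measurable. Call the law obtained by sampling $A_k$ from $\pi_{\vartheta_k}$ the frozen law. On any set of trajectories where $\sum_{k=s}^{t-1}|\theta_k-\vartheta_k|\le a$, the frozen law and the true conditional law differ by a factor at most $e^{Ka}$.*

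*Proof.* Given $\mathcal F_s$, the iterates are deterministic functions of the trajectory. The likelihood ratio is the product of the action likelihood ratios, and Assumption 1 bounds each factor. □

In particular, over a fixed number of steps with $\vartheta_k=\theta_s$, the factor tends to one uniformly as $s\to\infty$.

### B.2 Proof of Theorem 1

Write $\theta_{t+1}-\theta_t=\alpha_tH(\theta_t,Z_t)-\nu_t$ with $\nu_t\in\mathcal N(\theta_{t+1})$. This increment has norm at most $K\alpha_t$. Expand $W$ at $\theta_{t+1}$, and use $\nabla W(\theta_{t+1})\cdot\nu_t\ge0$ and regularity of the schedule. This gives
$$\frac{W(\theta_{t+1})}{\alpha_{t+1}}-\frac{W(\theta_t)}{\alpha_t}\le\nabla W(\theta_t)\cdot H(\theta_t,Z_t)+o(1),\tag{9}$$
with a deterministic error.

Fix $\delta$, and take $n,R,\eta,\mathcal B$ from Definition 2. If $m>0$, put $\epsilon=m$. If $m=0$, Assumption 1 gives $\mathsf E_x^\theta e^{\epsilon Y}\le1-\epsilon\eta+C\epsilon^2$ outside $\mathcal B$ for $\epsilon\le1$, and we take any sufficiently small $\epsilon>0$. Define
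$$\Phi_t=\exp\{\epsilon(W(\theta_t)/\alpha_t+\ell(X_t))\}\ge1.$$
Summing (9) over a block and applying Lemma 1 shows that, for large $t$,
$$\mathsf E[\Phi_{t+n}\mid\mathcal F_t]\le e^{-cn}\Phi_t\ \text{ outside }\mathcal B,\qquad \mathsf E[\Phi_{t+k}\mid\mathcal F_t]\le C\Phi_t\ \text{ everywhere, for }k\le n.\tag{10}$$

Let $W_\delta=\max_{|\theta-\theta^*|\le\delta}W(\theta)$. Then $\mathsf E\Phi_{t+n}\le e^{-cn}\mathsf E\Phi_t+Ce^{\epsilon W_\delta/\alpha_t}$. All fixed-time moments are finite and $1/\alpha_t$ is nondecreasing, so
$$\mathsf EL^\epsilon(X_t)\le\mathsf E\Phi_t\le Ce^{\epsilon W_\delta/\alpha_t}.\tag{11}$$
Outside any neighborhood of $(\theta^*,0)$, the function $W(\theta)+y$ has a positive lower bound. Choose $\delta$ so that $W_\delta$ is less than half that bound. Markov's inequality then gives (4), and Borel–Cantelli gives almost-sure convergence.

Since $\theta^*$ minimizes $W$, we have $-\nabla W(\theta^*)\in\mathcal N(\theta^*)$. The boundary condition forces $\nabla W(\theta^*)=0$. Thus $Y=D_n$ at $\theta^*$, and $\kappa(\theta^*)\ge\epsilon$.

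It remains to remove the growing factor in (11).

**Lemma 2 (From small exponents to bounded moments).** *Under the hypotheses of Theorem 1, fix $0<q_0<\kappa(\theta^*)$. There is $c_*>0$ with the following property. Suppose $0<q\le q_0$, $q'>q$, and $u=\limsup_t\alpha_t\log\|L(X_t)\|_{q'}$ satisfies $u<c_*$ and $qu<c_*(1-q/q')$. Then $\sup_t\mathsf EL^q(X_t)<\infty$.*

*Proof.* By (2) and Lemma 1, there are $n_0$, $\delta_0>0$ and $\rho<1$ such that
$$\mathsf E[L^{q_0}(X_{t+n_0})\mid\mathcal F_t]\le\rho L^{q_0}(X_t)+C$$
whenever $t$ is large and $|\theta_t-\theta^*|\le\delta_0$. Put $j=\lceil1/\alpha_t\rceil$ and $s=t-jn_0$. Let $E$ be the event that $|\theta_{s+in_0}-\theta^*|\le\delta_0$ for all $0\le i<j$. Iterating the drift and applying conditional Jensen gives
$$\mathsf E[L^q(X_t);E]\le\rho^{jq/q_0}\,\mathsf EL^q(X_s)+C\le e^{jq(u+q_0^{-1}\log\rho+o(1))}+C.$$
By (4), $\Pr(E^c)\le e^{-j(c-o(1))}$. Hölder's inequality gives
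$$\mathsf E[L^q(X_t);E^c]\le e^{j(qu-c(1-q/q')+o(1))}.$$
Take $c_*=\min\{c,-q_0^{-1}\log\rho\}$. □

If $m>0$, then (11) holds with $\epsilon=m$ for every $\delta$. So $u=0$ at $q'=m$, and Lemma 2 applies to every $q=q_0\in(0,m)$. If $m=0$, fix $0<q_0<\min\{1,\kappa(\theta^*)\}$. Choose $\delta$ with $W_\delta<c_*/2$, and then $\epsilon\le q_0$. Lemma 2 applies with $q'=\epsilon$ and $q=\epsilon/2$. This proves Theorem 1. □

## C Proofs of the Exact Grade and the Converses

Assumptions 1–3 hold in Sections C.1–C.5, and the schedule is regular there.

### C.1 Deterministic Estimates

For an input $\omega$ with $\omega(0)\in\Theta$, let $\mathcal R\omega$ be its normal reflection in $\Theta$. For Lipschitz $\omega$, this is the unique solution of $\dot\theta\in\dot\omega-\mathcal N(\theta)$, and $|\dot\theta|\le|\dot\omega|$. For a step function, it is the projected recursion with the same increments. We use two published facts.

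First, if two such inputs have total variation at most $V$, then in the supremum norm
$$\|\mathcal R\omega-\mathcal R\omega'\|^2\le\|\omega-\omega'\|^2+8V\|\omega-\omega'\|.\tag{12}$$
This follows from Tanaka (1979, Lemma 2.2), because each reflection term has variation at most $V$.

Second, if $F$ is upper semicontinuous on $\Theta$ with nonempty compact convex values, then $\dot\theta\in F(\theta)-\mathcal N(\theta)$ has a global solution from every point of $\Theta$ (Aubin & Cellina, 1984, Section 5.6).

We also need a tracking bound. Given parameters $\vartheta_k$, let $\tilde\theta_s=\theta_s$ and $\tilde\theta_{k+1}=\Gamma(\tilde\theta_k+\alpha_kH(\vartheta_k,Z_k))$. Nonexpansiveness of $\Gamma$ gives
$$|\theta_{k+1}-\tilde\theta_{k+1}|\le|\theta_k-\tilde\theta_k|+K\alpha_k|\theta_k-\vartheta_k|.$$
By Gronwall's inequality, on any time window starting at $s$,
$$\max_k|\theta_k-\vartheta_k|\le e^{K\sum_k\alpha_k}\max_k|\tilde\theta_k-\vartheta_k|.\tag{13}$$

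**Lemma 3 (Perturbing rates and paths).**

*(a) For all $\theta,\vartheta,v,w$, there is $v'$ with $|v'-v|\le K|\theta-\vartheta|$ and $I(\theta,v',w)\le I(\vartheta,v,w)+K|\theta-\vartheta|$. The same holds for $I_0$.*

*(b) Take a finite bulk–tail partition of $[0,T]$ and a continuous $y\ge0$ that vanishes on bulk intervals. Suppose $\vartheta$, $v$ and $\dot y$ are constant on each interval. Let $\hat{\mathcal J}<\infty$ be the cost computed with $\vartheta$ in place of $\theta$. If $\hat\theta=\mathcal R(\theta^\circ+\int v)$ stays within $\delta$ of $\vartheta$, then some path from $(\theta^\circ,y(0))$ has the same $y$ and cost at most $\hat{\mathcal J}+KT\delta e^{KT}$.*

*Proof.* For (a), conjugate the inequality $\Lambda(\vartheta,p,q)\le\Lambda(\theta,p,q)+K|\theta-\vartheta|(1+|p|)$. The conjugate of a sum of finite convex functions is their infimal convolution, and the infimum is attained. The same argument applies to $\Lambda_0$.

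For (b), on each interval let $F(\theta)$ be the set of all $v'$ satisfying the two inequalities in (a). This map is bounded and has a closed graph and nonempty convex values. Solve $\dot\theta\in F(\theta)-\mathcal N(\theta)$ interval by interval, and select the input $v'$ measurably. Monotonicity of the normal cone gives
$$\tfrac{d}{d\sigma}|\theta-\hat\theta|\le|v'-v|\le K(|\theta-\hat\theta|+\delta).$$
Hence $|\theta-\vartheta|\le\delta e^{KT}$, and the cost bound follows from the definition of $F$. □

### C.2 A Lower Bound for a Frozen Policy

**Lemma 4.** *Fix $\theta$. Suppose either that $y\ge0$, $y+w\ge0$ and $\iota=I(\theta,v,w)<\infty$, or that $y=w=0$ and $\iota=I_0(\theta,v)<\infty$. For every $\epsilon>0$ there is $\delta>0$ such that, for large $n$ and $|\ell(x)/n-y|\le\delta$,*
$$\mathsf P_x^\theta\big(|S_n/n-v|<\epsilon,\ |D_n/n-w|<\epsilon\big)\ge e^{-n(\iota+\epsilon)}.$$

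*Proof.* It suffices to show that, along any sequence with $\ell(x_n)/n\to y$, the lower exponential rate of this probability is at least $-\iota$.

*Tilting one block.* In the tail case, let $Q_x$ be the $b$-step law from $x\notin\mathcal C_R$, with $V=(S_b,D_b)$ and $z=(v,w)$. In the bulk case, let $Q_x$ be the $b$-step law from $x\in\mathcal C_{R_0}$ restricted to $\{X_b\in\mathcal C_{R_0}\}$, with $V=S_b$ and $z=v$. Put $\varphi_x(u)=b^{-1}\log\int e^{u\cdot V}dQ_x$.

Fix $\eta\in(0,1)$, set $\lambda=\eta^2/(2\iota+2)$, and take $M>\sqrt{(2\iota+2)/\lambda}$. Choose $b$, and $R$ in the tail case, so that $\varphi_x$ is within $\eta$ of the corresponding exponent on $|u|\le M$. Let $u_x$ maximize
$$u\cdot z-\varphi_x(u)-\lambda|u|^2/2$$
on this ball. The value at zero is nonnegative, and $u\cdot z-\varphi_x(u)\le\iota+\eta$. Hence $\lambda|u_x|^2\le2\iota+2$, so $u_x$ is interior. Therefore $\nabla\varphi_x(u_x)=z-\lambda u_x$, with $|\lambda u_x|\le\eta$.

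Under the probability law $e^{u_x\cdot V-b\varphi_x(u_x)}dQ_x$, the mean of $V$ is within $b\eta$ of $bz$. The mean log-likelihood ratio is at most $b(\iota+\eta)$. Both variables have variances bounded uniformly in $x$.

*Concatenating blocks.* Run these tilted laws for at most $n$ steps, stopping in the tail case if a block ends in $\mathcal C_R$. By Kolmogorov's inequality, the following hold with tilted probability tending to one. The accumulated $V$ stays within $2\eta n$ of the line with slope $z$ at block ends, and the total log-likelihood ratio is at most $n(\iota+2\eta)$. This event has original probability at least $\frac12e^{-n(\iota+2\eta)}$. In the tail case no stopping occurs on it, provided the target height stays above $3\eta n$. The fewer than $b$ leftover steps change $(S_n,D_n)$ by at most $\sqrt n$ with probability tending to one.

*Starting the construction.* In the bulk case, Assumption 3(b) brings the chain into $\mathcal C_{R_0}$ within $o(n)$ steps with probability $e^{-o(n)}$. Run tilted blocks from there, and let $\eta\to0$.

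In the tail case, first use $j=\lfloor hn\rfloor$ groups of $k_0$ steps, each raising $\ell$ by at least one. This has probability at least $c_0^j$. A total rise above $\sqrt h\,n$ has probability at most $e^{Chn-\sqrt hn}$, which is below $c_0^j/2$ for small $h$ and large $n$. Since $y+\sigma w\ge0$ for $\sigma\in[0,1]$, the subsequent line with slope $w$ stays above $(h-o(1))n$. Take $\eta<h/4$ and run tilted blocks. The extra cost is $O(h)$ and the error in $(S_n,D_n)/n$ is $O(\sqrt h)$. Let $h\to0$. □

### C.3 Every Burst Can Occur

**Lemma 5.** *Under the hypotheses of Theorem 2, $\liminf_t\alpha_t\log\mathsf EL^m(X_t)\ge G(m)$ for all $m>0$.*

*Proof.* Fix a burst with $T>0$ and finite cost. Refine its partition to mesh at most $h\le1$. On interval $i$, of length $\tau_i$, let $\vartheta_i$ be the initial value of $\theta$. Let $\bar v_i$ and $w_i$ be the averages of $v$ and $\dot y$. On this interval $|\theta-\vartheta_i|\le Kh$.

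Apply Lemma 3(a), and then Jensen's inequality to the convex function $(v,w)\mapsto\min_{|v'-v|\le K^2h}I(\vartheta_i,v',w)$. We obtain $v_i$ with
$$|v_i-\bar v_i|\le K^2h,\qquad\sum_i\tau_iI(\vartheta_i,v_i,w_i)\le\mathcal J+K^2hT,$$
where $I_0$ replaces $I$ on bulk intervals.

Put $N=1/\alpha_t$ and $s=t-\lfloor TN\rfloor$. Divide $[s,t]$ into the corresponding windows, and freeze the parameter at $\vartheta_i$ in window $i$. Apply Lemma 4 in each window, choosing the tolerances backward from the last. This gives $\delta\in(0,h]$ and an event with the following properties, whenever $\ell(X_s)\le\delta N$:

- its frozen probability is at least $\exp\{-N(\mathcal J+K^2hT+h)\}$;
- the mean frozen update in window $i$ is within $h$ of $v_i$;
- $\ell(X_t)\ge N(y(T)-h)$.

Suppose also that $|\theta_s-\theta^*|\le\delta$. Since $N\alpha_k\to1$ uniformly on $[s,t]$, on this event the input of $\tilde\theta$ is within $Ch$ of $\theta^*+\int v$, with time scaled by $N$. Here $C$ depends only on $K$ and $T$. By (12) and (13), $|\theta_k-\vartheta_k|\le C\sqrt h$ throughout. Lemma 1 therefore transfers the probability bound to the true law at an additional cost $C\sqrt hN$.

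By (4), the two conditions at time $s$ hold with probability tending to one. Thus the lower limit is at least $m(y(T)-h)-\mathcal J-C\sqrt h$. Let $h\to0$ and take the supremum over bursts. □

### C.4 The Upper Bound on a Finite Horizon

**Lemma 6.** *Let $m>0$ with $G(m)<\infty$, and fix $T,R_1<\infty$. As $s\to\infty$, uniformly in $(\theta_s,X_s)$ and $0\le t-s\le T/\alpha_s$,*
$$\mathsf E[L^m(X_t)\mid\mathcal F_s]\le L^m(X_s)\exp\frac{G(m)+(K/r)\operatorname{diam}\Theta+o(1)}{\alpha_s}.\tag{14}$$
*On $\{X_s\in\mathcal C_{R_1}\}$, we also have*
$$\mathsf E[L^m(X_t)\mid\mathcal F_s]\le\exp\frac{G(m)+(K/r)|\theta_s-\theta^*|+o(1)}{\alpha_s}.\tag{15}$$

*Proof. Step 1: reduction to paths.* Call $m(y(\text{end})-y(0))-\mathcal J$ the *gain* of a path. By (8), a path from $(\theta^\circ,0)$ has gain at most $G(m)+(K/r)|\theta^\circ-\theta^*|$. For a general path, discard the part before a minimum of $y$, and subtract that minimum from $y$. This gives a path starting at height zero whose gain is no smaller. So every gain is at most $G(m)+(K/r)\operatorname{diam}\Theta$.

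Take any sequence of times $s\to\infty$, horizons and starting points, and write $N=1/\alpha_s$ and $D=\ell(X_t)-\ell(X_s)$. By Assumption 1, for $B$ large enough,
$$\mathsf E\Big[e^{mD};\ \sum_{k=s}^{t-1}|\ell(X_{k+1})-\ell(X_k)|>BN\ \Big|\ \mathcal F_s\Big]\le e^{-BN+CTN}\le1.$$
We restrict to the complementary event. Along a subsequence, $\theta_s\to\theta^\circ$ and $\min\{\ell(X_s)/N,B+1\}\to y^\circ$. It suffices to bound the upper limit of $N^{-1}\log\mathsf E[e^{mD}\mid\mathcal F_s]$ by the supremal gain from $(\theta^\circ,y^\circ)$, which is nonnegative.

*Step 2: frozen estimates.* Fix $M,\epsilon>0$. For some $R\ge R_0$ and $C$, and all $n$, $\theta$ and $|(p,q)|\le M$,
$$\begin{aligned}\mathsf E_x^\theta[e^{p\cdot S_n+qD_n};X_1,\dots,X_{n-1}\notin\mathcal C_R]&\le Ce^{n(\Lambda(\theta,p,q)+\epsilon)}&&\text{for all }x,\\ \mathsf E_x^\theta[e^{p\cdot S_n};X_n\in\mathcal C_R]&\le Ce^{n(\Lambda_0(\theta,p)+\epsilon)}&&\text{for }x\in\mathcal C_R.\end{aligned}\tag{16}$$
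The second bound is Assumption 2. For the first, iterate the tail bound over blocks of one fixed length. Assumption 1 absorbs the first step and the last incomplete block.

*Step 3: recording a trajectory.* Fix $h\in(0,1]$. Divide $[s,t]$ into a fixed number of windows, each of length at most $hN+1$. In each window, round its initial iterate to a fixed finite $h$-net of $\Theta$. Cut the window at its first and last visits to $\mathcal C_R$. This produces a tail piece, a bulk piece and a tail piece, any of which may be empty. A window with no visit is a single tail piece.

For piece $i$, record its label, its rounded parameter $\vartheta_i$, its duration $N\tau_i$, and its increments $Nz_i=N(a_i,d_i)$. Here $Na_i$ is the sum of $H(\vartheta_i,Z_k)$ over the piece, and $Nd_i$ is the change in $\ell$.

Let $\mathcal K$ be the set of records satisfying these conditions:

- $\tau_i\ge0$, $\sum\tau_i\le T$, $|a_i|\le K\tau_i$ and $\sum|d_i|\le B$;
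- the heights $y^\circ+\sum_{j\le i}d_j$ are nonnegative and vanish at both ends of each bulk piece;
- the reflection of the piecewise linear input from $\theta^\circ$, with increment $a_i$ over duration $\tau_i$, stays within $C_1\sqrt h$ of $\vartheta_i$ on piece $i$.

This set is compact and does not depend on $M$, $\epsilon$ or $R$. For a suitable $C_1=C_1(K,T)$, it contains every limit point of actual records as $N\to\infty$. For the third condition, note that $|\theta_k-\vartheta_i|\le(K+1)h+o(1)$ on piece $i$. The actual input is therefore within $Ch$ of the piecewise linear one, and (12) applies. For the second condition, $R/N\to0$, and if $y^\circ=B+1$ there are no bulk pieces.

*Step 4: the Chernoff bound.* Let $\Lambda_i$ be $\Lambda(\vartheta_i,\cdot)$ on tail pieces. On bulk pieces let it be $\Lambda_0(\vartheta_i,\cdot)$, with tilts restricted to $u=(p,0)$. Define the continuous function
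$$\mathcal J_M=\sum_i\max_{|u|\le M}\{u\cdot z_i-\tau_i\Lambda_i(u)\}\quad\text{on }\mathcal K.$$
Fix the labels, rounded parameters, integer cut times and tilts $|u_i|\le M$. By Lemma 1, the Markov property and (16), the expectation of $e^{N\sum u_i\cdot z_i}$ over trajectories with these labels, parameters and cuts is at most
$$\exp\Big\{N\Big(\sum_i\tau_i\Lambda_i(u_i)+\epsilon T+Ch+o(1)\Big)\Big\},$$
where $C=C(K,T)$. There are polynomially many choices of cut times. Cover $\mathcal K$ by finitely many arbitrarily small neighborhoods, and use in each the maximizing tilts at its center. The upper exponential rate in Step 1 is then at most
$$\max_{\mathcal K}\Big\{m\sum_id_i-\mathcal J_M\Big\}+\epsilon T+Ch.$$

Let $\epsilon\to0$ and $M\to\infty$. For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit. The limit of $\mathcal J_M$ is $\sum_i\tau_iI(\vartheta_i,z_i/\tau_i)$, with $I_0$ on bulk pieces. A piece with $\tau_i=0$ has finite cost only if $z_i=0$, and can then be dropped. Lemma 3(b) converts a maximizing record into a path from $(\theta^\circ,y^\circ)$, losing at most $C\sqrt h$ in gain. Let $h\to0$. □

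### C.5 Proofs of Theorem 2 and Corollary 1

Part 2 is Lemma 5.

*Part 3.* Only the upper bound remains. Fix $\delta>0$, and take $n,c,\mathcal B,\Phi_t$ from (10). Put $\beta=1-m/m'$.

The constant in (14) does not depend on $T$. Apply (14) at exponent $m'$ on successive windows, where a window starting at $k$ has length $\lfloor T_1/\alpha_k\rfloor$. If $T_1$ and then $t_0$ are large enough, we obtain, for all $t\ge s\ge t_0$,
$$\mathsf E[L^{m'}(X_t)\mid\mathcal F_s]\le L^{m'}(X_s)\exp\{c\beta(t-s)/2+C/\alpha_t\}.$$
The last term accounts for the final incomplete window.

Call $t_0,t_0+n,\dots$ grid times. For a grid time $s$, let $E_{s,t}$ be the event that $(\theta_k,X_k)\notin\mathcal B$ at every grid time $k\in(s,t]$. By (10) and $\Phi\ge1$, we have $\Pr(E_{s,t}\mid\mathcal F_s)\le Ce^{-c(t-s)}\Phi_s$. Hölder's inequality gives
$$\mathsf E[L^m(X_t);E_{s,t}\mid\mathcal F_s]\le L^m(X_s)\,\Phi_s^\beta\exp\{C/\alpha_t-c\beta(t-s)/2\}.\tag{17}$$

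Decompose $\mathsf EL^m(X_t)$ according to the last grid time $s\le t$ at which $\mathcal B$ is visited.

- If there is no visit, use (17) at $t_0$. This contribution tends to zero because $t\alpha_t\to\infty$.
- At a visit, $L^m(X_s)\Phi_s^\beta\le e^{C/\alpha_t}$. Summing (17) shows that visits with $t-s>T/\alpha_t$ contribute $o(1)$ in total, for $T$ large enough.
- For each of the remaining $O(1/\alpha_t)$ values of $s$, we have $t-s\le2T/\alpha_s$, so (15) applies.

Hence $\limsup_t\alpha_t\log\mathsf EL^m(X_t)\le G(m)+K\delta/r$. Let $\delta\to0$.

*Bounds on $m^*$.* Theorem 1 and part 2 give $m^*>0$. Suppose $m>0$ and $\Lambda(\theta^*,0,m)>0$. By Fenchel duality there is $(v,w)$ with $g=mw-I(\theta^*,v,w)>0$, and necessarily $w>0$. Apply Lemma 3(b) to one tail interval of length $\tau$, with $\vartheta=\theta^*$ and $y(\sigma)=w\sigma$. This gives a burst of gain at least $g\tau-O(\tau^2)$, so $m>m^*$.

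Thus $\Lambda(\theta^*,0,\cdot)\le0$ on $[0,m^*)$. This convex function vanishes at zero, and it is negative at all small positive arguments because $\kappa(\theta^*)>0$. It is therefore negative on $(0,m^*)$, which gives $m^*\le\kappa(\theta^*)$.

*Part 1.* Let $0<m<q'<m^*$. Part 3 gives $\alpha_t\log\mathsf EL^{q'}(X_t)\to0$. Apply Lemma 2 with $q=q_0=m$ and $u=0$. □

*Proof of Corollary 1.* The function $q\mapsto\inf_p\Lambda(\theta,p,q)$ is convex, never $+\infty$, and finite at $m$. It is therefore finite everywhere. Its conjugate is $I(\theta,0,\cdot)$, so
$$\inf_p\Lambda(\theta,p,m)=\sup_w\{mw-I(\theta,0,w)\}.\tag{18}$$
Choose $w$ with $mw>I(\theta,0,w)$, which forces $w>0$. Travel to $\theta$ using (8), and then take $v=0$ and $\dot y=w$ for an arbitrarily long time. The gain is unbounded. □

### C.6 Steering under an Arbitrary Schedule

**Lemma 7.** *Suppose $|H|\le K$ and Assumption 4(a) holds. Given $\vartheta\in\Theta$ and $\delta>0$, there is $A<\infty$, independent of the schedule, with the following property. For large $s$, and every $s'\in s+b\mathbb N$ with $\sum_{k=s}^{s'-1}\alpha_k\ge A$,*
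$$\Pr(|\theta_{s'}-\vartheta|\le\delta,\ X_{s'}\in\mathcal S\mid\mathcal F_s)\ge c_1^{(s'-s)/b}\quad\text{on }\{X_s\in\mathcal S\}.$$

*Proof.* In the block starting at $t$, take $e$ pointing from $\theta_t$ to $\vartheta$, or any $e$ if they coincide. All the resulting events in Assumption 4(a) occur with at least the stated probability. Put $d_k=|\theta_k-\vartheta|$. Nonexpansiveness gives
$$d_{k+1}^2\le d_k^2+2\alpha_k(\theta_k-\vartheta)\cdot H(\theta_k,Z_k)+K^2\alpha_k^2.$$
Summing over a successful block yields
$$d_{t+b}^2\le d_t^2-2r_1\alpha_td_t+C\alpha_t^2+C(\alpha_t-\alpha_{t+b}).$$
So $u_t=d_t^2+C\alpha_t$ satisfies $u_{t+b}\le u_t-2r_1\alpha_td_t+C\alpha_t^2$. For large $t$, if $u_t\ge\delta^2/2$, then $d_t\ge\delta/2$ and $u$ falls by at least $r_1\delta\alpha_t/2$. Otherwise $u_{t+b}\le\delta^2$. Thus $u$ enters $[0,\delta^2]$ and stays there. We may take $A=2b((\operatorname{diam}\Theta)^2+\delta^2)/(r_1\delta)$. □

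### C.7 Proof of Theorem 3

Let $\bar\Lambda=\max_\theta\Lambda(\theta,0,m)$. By Assumption 2 and Lemma 1, for each $\epsilon>0$ there is $n$ such that, for large $t$,
$$\mathsf E[L^m(X_{t+n})\mid\mathcal F_t]\le e^{n(\bar\Lambda+\epsilon)}L^m(X_t)+C.$$
If $m<\inf_\theta\kappa(\theta)$, then $\bar\Lambda<0$. This proves part 1 and the upper bound in part 2. The lower bound zero holds because $L\ge1$.

We next verify Assumption 4(a) with $\mathcal S=\mathcal C_R$, where $R\ge\max\{R_0,\ell(X_0)\}$. Put $M=(K+4)/r$. For a large fixed $b$, Assumptions 2 and 3(a) give $\mathsf E_x^\theta[e^{Me\cdot S_b};X_b\in\mathcal S]\ge e^{3b}$ for all $x\in\mathcal S$, all $\theta$ and all unit vectors $e$. Hence
$$\mathsf P_x^\theta(Me\cdot S_b\ge2b,\ X_b\in\mathcal S)\ge(e^{3b}-e^{2b})e^{-MKb}.$$
Lemma 1 and the Lipschitz bound on $H$ give Assumption 4(a) with $r_1=b/M$. Assumption 2 and Lemma 1 also give $\Pr(X_k\in\mathcal S)>0$ for large $k$.

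Fix $\vartheta$ and $(v,w)$ with $mw>\iota:=I(\vartheta,v,w)$, so that $w>0$. Fix $\epsilon,\delta\in(0,1)$. By Lemma 7, there is a time $s=\epsilon t+O(1)$ at which $X_s\in\mathcal S$ and $|\theta_s-\vartheta|\le\delta$ with probability at least $e^{-C\epsilon t-O(1)}$. Here $C$ does not depend on $\epsilon$ or $\delta$.

Freeze the parameter at $\vartheta$ for the remaining $n=t-s$ steps. Apply Lemma 4 on a large fixed number of equal windows. With frozen probability at least $e^{-n(\iota+\delta)}$,
$$\max_{k\le n}|S_k-kv|\le\delta n,\qquad\ell(X_t)\ge n(w-\delta).$$

If $t\alpha_t\to0$, then $\sum_{k=s}^{t-1}\alpha_k\le t\alpha_s\to0$. Hence $|\theta_k-\vartheta|\le\delta+o(1)$ throughout.

If $t\alpha_t$ is bounded, take $v=0$. Then $\sum_{k=s}^{t-1}\alpha_k\le C/\epsilon$. Summation by parts bounds all partial sums of $\alpha_kH(\vartheta,Z_k)$ by $\alpha_s\delta n\le C\delta/\epsilon$. By (12) and (13), $|\theta_k-\vartheta|\le C_\epsilon\sqrt\delta$ throughout.

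In either case, apply Lemma 1 and let $t\to\infty$, then $\delta\to0$, then $\epsilon\to0$. This gives
$$\liminf_t t^{-1}\log\mathsf EL^m(X_t)\ge mw-I(\vartheta,v,w).$$
Optimizing over $(\vartheta,v,w)$ proves part 2. Optimizing with $v=0$ and using (18) proves part 3. □

### C.8 Proof of Theorem 4

Choose $\vartheta$ and $\delta$ so that $O$ contains every point of $\Theta$ within $3\delta$ of $\vartheta$. Take $A$ from Lemma 7. Suppose $m\ge j$ and $\sup_t\mathsf EL^m(X_t)<\infty$. By Markov's inequality and Assumption 4(c), $\Pr(X_s\in\mathcal S)$ is bounded below for large $s$.

Let $s'$ be the first time allowed in Lemma 7. Monotonicity of the schedule gives $s'-s\le(A+1)/\alpha_{s'}$. Steer until $s'$, and then pass to $\{U\ge1\}$ using Assumption 4(c). For the next $n=\lfloor\delta/(K\alpha_{s'})\rfloor$ steps, the parameter stays in $O$ on every trajectory. So the conditional mean of $U$ at the final time $t$ is at least $\rho^n$. Since $|U|\le CL^j$, Jensen's inequality gives
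$$\log\mathsf EL^m(X_t)\ge\frac1{\alpha_{s'}}\Big(\frac{m\delta\log\rho}{jK}-\frac{(A+1)\log(1/c_1)}b\Big)-O(1).$$
As $s\to\infty$, boundedness forces the bracket to be nonpositive. We may therefore take
$$\bar m=\max\Big\{j,\ \frac{jK(A+1)\log(1/c_1)}{b\,\delta\log\rho}\Big\}.\qquad\square$$

## D Example Systems

### D.1 Existence of the Frozen Exponents

**Proposition 1.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

*(a) The system is $X'=FX+\xi$ in $\mathbb R^k$, with $L=1+|x|$ and independent nondegenerate Gaussian noise. There are finitely many actions, with probabilities bounded below. The law of $F$ depends only on the action, and $\|F\|$ and $\|F^{-1}\|$ are bounded. As $s\to\infty$, the functions $\pi_\theta(a\mid su)$ and $H(\theta,su,a,su')$ converge locally uniformly in nonzero $u,u'$. Their limits are continuous and invariant under $(u,u')\mapsto(-u,-u')$. Finally, the projective chain $Q_\theta$ of the limiting system without $\xi$ satisfies $Q_\theta^j(u,\cdot)\le CQ_\theta^j(u',\cdot)$ for some $j,C$ and all $u,u'$. This last condition is automatic when $k=1$.*

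*(b) The system is an irreducible aperiodic chain on $\mathbb N$ with bounded increments and $L=e^x$. For each $\theta$, the law of $(S_1,D_1)$ is the same for all large $x$.*

*Proof. Tail exponent.* In case (b), the increments over $n$ steps are i.i.d. when $x$ is large. In case (a), let $\varphi_n(u)$ be the moment generating function of $(S_n,D_n)$ for the limiting system, with $\log|x|$ in place of $\ell$. Fix $n$ and restrict to bounded noise. With the same actions and matrices, $X_i/|x|$ is within $o(1)$ of the noiseless trajectory from $x/|x|$, which stays in a fixed annulus. Uniform continuity and Assumption 1 give
$$\mathsf E_x^\theta e^{p\cdot S_n+qD_n}-\varphi_n(x/|x|)\to0\qquad\text{as }|x|\to\infty.$$
The limiting increments are bounded, so the condition on $Q_\theta$ gives $\sup\varphi_n\le C\inf\varphi_n$ uniformly in $n$. Since $\sup\varphi_n$ is submultiplicative, Fekete's lemma gives the limit.

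*Bulk exponent.* Let $\bar g_n$ and $g_n$ be the supremum and infimum over $x\in\mathcal C_R$ of $\mathsf E_x^\theta[e^{p\cdot S_n};X_n\in\mathcal C_R]$. The sequence $g_n$ is supermultiplicative and eventually positive, so it has an exponential rate. It remains to show $\bar g_n\le Cg_{n+i}$ for a fixed $i$.

In case (b), any two states of the finite set $\mathcal C_R$ are connected in exactly $i$ steps, for some $i$. In case (a), fix two actions and their matrices. The two-step Gaussian law has covariance $\Sigma+F\Sigma F^\top\succeq(1+c)\Sigma$, where $\Sigma$ is the noise covariance. Up to a constant factor, it therefore dominates every one-step law from $\mathcal C_R$. This gives the bound with $i=1$.

In both cases, the chain moves from a larger sublevel set into a smaller one in a fixed number of steps, with probability bounded below. So the rate does not depend on $R$. □

### D.2 Proof of Proposition 2

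*Assumptions.* Since $e^{|D_1|}\le C(1+|\xi|)$, Assumption 1 holds for both updates. For (6), Proposition 1 applies, and
$$\Lambda(\theta,p,q)=\log\Big[(1-\theta)f_0^qe^{p\theta f_0^2}+\theta f_1^qe^{-p(1-\theta)f_1^2}\Big].$$
The quantity $0.9f_0^m+0.1f_1^m$ is below $0.85$ at $m=6$ and above $1.005$ at $m=7$. Hence $6<\kappa(\theta^*)<7$.

The chain can stay in $[1,2]$ while using either prescribed action, with probability bounded below at each step. Then $|H|\ge0.02$, with sign determined by the action. This gives Assumption 3(a). Assumption 3(b) holds with $k_0=5$, by repeating one mode when $|x|$ is large and by Gaussian noise otherwise.

*Part 1.* We have $\mathsf E_x^\theta S_1=-\theta(1-\theta)g(x)$, where
$$g(x)=\mathsf E\chi(x,f_1x+\xi)-\mathsf E\chi(x,f_0x+\xi).$$
This function is continuous, nonnegative, and positive for $x\ne0$. It tends to $f_1^2-f_0^2$ at infinity. Each new state has modulus at least $\varsigma$ with conditional probability bounded below. Thus $\mathsf E_x^\theta S_n\le-c(n-1)$ uniformly in $x$ and $\theta$.

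Take $W=M(\theta-\theta^*)^2/2$. For $\theta\ge0.2$, we get $\mathsf E_x^\theta Y\le-0.1Mc(n-1)+Cn$. This is at most $-1$ for all $n\ge2$ if $M$ is large. For $\theta\le0.2$, we have $\mathsf E_x^\theta|X_n|\le0.91^n|x|+C$, so Jensen's inequality gives
$$\mathsf E_x^\theta Y\le-M(\theta-\theta^*)c(n-1)+\log(0.91^n+C/L(x)).$$
Choosing $n$ and then $R$ large gives (3) at grade zero. By Theorem 1, $\theta_t\to\theta^*$ almost surely.

Since $0.8f_0^4+0.2f_1^4<1$, the expectation $\mathsf E[X_t^4;\theta_k\le0.2\text{ for }s\le k<t]$ is bounded in $t$ for each $s$. Hence $\sum_tX_t^4/t^2<\infty$ almost surely. Put $\rho_t=(1-\theta_t)f_0^2+\theta_tf_1^2$. The martingale differences $X_{t+1}^2-\rho_tX_t^2-\varsigma^2$ have conditional variance at most $C(1+X_t^4)$. The martingale strong law and $X_T^2/T\to0$ give $T^{-1}\sum_{t<T}(1-\rho_t)X_t^2\to\varsigma^2$. Since $\rho_t\to\rho^*<1$, the average cost tends to $\varsigma^2/(1-\rho^*)$, which is the cost of $\theta^*$.

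*Part 2.* At $\theta=0.9$, the tail updates average to zero when mode 1 has frequency
$$\mu=\frac{0.9/f_1^2}{0.9/f_1^2+0.1/f_0^2}=0.7596\ldots$$
By Jensen's inequality, for all $p$ and $m\ge0$,
$$\Lambda(0.9,p,m)\ge m\big(\mu\log f_1+(1-\mu)\log f_0\big)-\mathrm{KL}\big(\mathrm{Ber}(\mu)\,\|\,\mathrm{Ber}(0.9)\big)\ge0.174\,m-0.083.$$
This is positive at $m=1/2$. Theorem 2 and Corollary 1 cover $\gamma<1$, and part 3 of Theorem 3 covers $\gamma=1$.

*Part 3.* Fix $m\in(6,\kappa(\theta^*))$ and let $z\ge1$. For $|x|>z$, the update (7) equals $-1$ except with probability at most $\epsilon(z)$, where $\epsilon(z)\to0$. For $|x|\le z$, conditionally on $|X_1|>z$, the variable $|X_1|$ is stochastically dominated by $f_1z+|\xi|$. Hence $\mathsf E_x^\theta[(|X_1|/z)^m\mid|X_1|>z]\le C_m$, with $C_m\ge1$ independent of $z$.

Define $U(x)=1$ for $|x|\le z$, and $U(x)=(|x|/z)^m/(2C_m)$ otherwise. For $|x|\le z$ the update vanishes, and $\mathsf E_x^\theta U(X_1)\le1-\frac12\Pr(|\xi|>z)$. For $|x|>z$, Cauchy–Schwarz gives
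$$\mathsf E_x^\theta[e^{mMS_1}U(X_1)]\le C\big(e^{-2mM}+\epsilon(z)e^{2mM}\big)^{1/2}U(x),$$
with $C$ independent of $z$ and $M$. Choose $M$ and then $z$ so that this coefficient is at most $1/2$. Since $U$ is comparable to $L^m$, iteration gives $\mathsf E_x^\theta e^{m(MS_n+D_n)}\le C\rho^n$ for some $\rho<1$ and all $x,\theta$.

Choose $\bar\theta\in(\theta^*,0.9)$ with $(1-\bar\theta)f_0^m+\bar\theta f_1^m<1$. After increasing $\rho<1$ if needed, $\mathsf E_x^\theta e^{mD_n}\le\rho^n+C/L^m(x)$ for $\theta\le\bar\theta$. Define $W$ by $W(\theta^*)=0$ and $W'=M\lambda$, where $\lambda(\theta)=\min\{1,(\theta-\theta^*)/(\bar\theta-\theta^*)\}$. By Hölder's inequality,
$$\mathsf E_x^\theta e^{mY}\le(C\rho^n)^{\lambda(\theta)}\big(\rho^n+C/L^m(x)\big)^{1-\lambda(\theta)}.$$
For each $\delta$, this is at most $1/2$ outside $\mathcal B$ once $n$ and $R$ are large. Thus $W$ is an amortized certificate of grade $m>6$, and Theorem 1 completes the proof. □

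### D.3 The Adaptive Regulator

Take $L=1+|x|$, $\mathcal S=\{1\le|x|\le2\}$ and $b=1$. From $\mathcal S$, the next state lands in either component of $\mathcal S$ with probability bounded below. Then $|H|\ge0.4$, and the component determines its sign. This is Assumption 4(a). Part (b) holds with $U(x)=x^2$, $O=(3/2,2]$ and $\rho=9/4$. Part (c) holds in one step because the noise is Gaussian.
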